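# A short proof of the central limit theorem for a kernel estimator of Sobol' indices, with a corrected remainder bound

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Setting
3. Central limit theorem
4. Sharpness of the remainder bound

A. Proof of the results

## 1 Introduction

When a numerical model depends on many uncertain inputs, one wants to know which of them drive its output. Global sensitivity analysis treats the inputs as random and measures the effect of a group $X$ of $d$ inputs on the output $Y$. The standard measure is the Sobol' index [17]

$$S^X=\frac{\theta-\mathbb E[Y]^2}{\operatorname{Var}(Y)},\qquad \theta=\mathbb E\big[\mathbb E[Y|X]^2\big].$$

Only $\theta$ is hard to estimate.

Pick Freeze estimators are asymptotically normal at rate $\sqrt n$ in every dimension, but they need a dedicated design of experiments [12]. Estimators based on ranks or nearest neighbors work with an ordinary sample. The central limit theorem of [10] concerns $d=1$, and that of [8] can be centered at $\theta$ when $d\le 3$.

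Kernel methods remove the restriction on $d$ at the price of smoothness. For inputs with a known density on a box, Da Veiga, Gamboa, Klein, Lagnoux and Prieur [3] combined the U-statistic of Giné and Nickl [11] with the mirror transformation of [1]. Their main result, Theorem 3.1 of [3], consists of a bias bound, a bound on the remainder of a linear expansion, and a central limit theorem. Its proof uses the two Hoeffding projections, three Taylor computations with integral remainder, and Young's convolution inequality on $2^d$ cells. We know of no other proof. The later works [4, 7] are devoted to different, asymptotically efficient estimators.

This paper gives a short proof based on one observation: the part of the remainder that involves the $j$-th data point is $2Y_j/n$ times the error of a leave-one-out regression estimator. The Efron–Stein inequality then reduces the problem to the bias and variance of an i.i.d. average. The Hoeffding decomposition and the convolution inequality are no longer needed, and Taylor's formula is used once.

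Under the hypotheses of [3], with the conventions of Remark 2.1 (notably a one-sided kernel), we obtain the following. Here $\alpha$ is the Hölder regularity.

- The bias bound and the central limit theorem are proved in full, and several of their hypotheses are removed.
- **The remainder bound printed in [3] is false in general**, so it cannot be proved as stated. We prove a corrected bound, valid for every $\alpha$, which suffices for the central limit theorem.
- The printed bound is proved whenever an explicit ratio $\rho_n$, determined by the bandwidths, stays bounded. This covers all bandwidths if $\alpha\le(d+1)/2$. For every other bandwidth sequence we give a counterexample on the unit cube.

The tools are classical. The variance inequality is due to Efron and Stein [9], and we recall its standard proof [2, Section 3.1]. It has been applied to a remainder term of a kernel estimator in [5] and to estimators of quadratic functionals in [16]. The link between kernel U-statistics and leave-one-out estimators goes back at least to [14]. A boundary effect of the kind behind our counterexample appears, for another estimator, in [6, Theorem 3].

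Section 2 defines the estimator and lists the assumptions. Section 3 presents the key identity and the theorem, and Section 4 the counterexample. The whole proof of the theorem is in Appendix A.1. Appendix A.2 treats the complements.

## 2 Setting

### 2.1 Model and estimator

The output is $Y=g(X,W)$, where $X=(V_1,\dots,V_d)$ is the group of inputs under study and $W$ collects the others. We observe $n\ge2$ independent copies $\xi_j=(X_j,Y_j)$ of $(X,Y)$. Let $f$ be the density of $X$, and set

$$g_1(x)=\mathbb E[Y|X=x],\qquad g_2(x)=\mathbb E[Y^2|X=x].$$

Thus $\theta=\mathbb E[g_1(X)^2]=\mathbb E[Yg_1(X)]$. Given a bandwidth $h>0$, and with $K$ and $A_x$ specified below, put

$$k(x,t)=\frac1{h^d}K\Big(\frac{A_x(t-x)}h\Big),\qquad s(x,t)=\frac12\Big(\frac{k(x,t)}{f(x)}+\frac{k(t,x)}{f(t)}\Big).\tag{1}$$

The estimator of $\theta$ introduced in [3] is

$$T_{n,h}=\binom n2^{-1}\sum_{1\le i<j\le n}Y_iY_j\,s(X_i,X_j).\tag{2}$$

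### 2.2 Notation and assumptions

Fix $\alpha>0$ and let $\ell=\lfloor\alpha\rfloor$. We use the usual multi-index notation.

- **(A1)** $X$ takes its values in $\mathcal D=[B_1,C_1]\times\dots\times[B_d,C_d]$, with $B_i<C_i$.
- **(A2)** $X$ has a Lebesgue density $f$, and $\mathbb E[Y^2]<\infty$.
- **(D1)** For $x\in\mathcal D$, $A_x$ is the diagonal matrix whose $i$-th entry is $1$ if $x_i\le(B_i+C_i)/2$ and $-1$ otherwise.
- **(A3)** $K:\mathbb R^d\to\mathbb R$ is bounded, measurable, and zero outside $[0,L]^d$ for some $L>0$. It satisfies $\int K=1$ and $\int u^\beta K(u)\,du=0$ for $0<|\beta|\le\ell$.
- **(A4)** The bandwidths satisfy $h_n>0$ and $h_n\to0$.

The class $\mathcal C^\alpha(\mathcal D)$ consists of the $\ell$ times differentiable functions $\phi$ on $\mathcal D$ such that

$$|\partial^\beta\phi(x)-\partial^\beta\phi(t)|\le C_\phi\|x-t\|_\infty^{\alpha-\ell}\qquad(|\beta|=\ell,\ x,t\in\mathcal D).\tag{3}$$

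Such functions are continuous, hence bounded. The spaces $\mathbb L^q(\mathcal D)$ and their norms $\|\cdot\|_q$ refer to Lebesgue measure. The letter $C$ denotes finite constants that do not depend on $n$, $h$ or the points $x,t$.

**Remark 2.1.** The assumptions of [3] call for four conventions.

1. In [3], the support of $K$ lies in $\mathcal D$. This is a case of (A3) when all $B_i\ge0$, for instance on the unit cube. On a general box, the first change of variables in the proof of [3] also needs $K$ to be one-sided, and so does the result. Indeed, take $X$ uniform on $[-1,1]$, $g_1=1$, $K=\frac12\mathbf 1_{[-1,1]}$ and $\alpha=3/2$. The bias is then $-h/4$, which is not $O(h^\alpha)$.
2. In [3], the vector formed by all the inputs and the output is assumed to have a density. This cannot hold literally, since the output is a function of the inputs. We keep only the density of $X$.
3. An integrability condition on $g_2/f$ includes the requirement that $f>0$ almost everywhere on $\mathcal D$.
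4. Under the hypotheses of I.1 below alone, $T_{n,h}$ need not be integrable. There, $\mathbb E[T_{n,h}]$ means $\mathbb E\big[\mathbb E[T_{n,h}|X_1,\dots,X_n]\big]$, which is the usual expectation whenever $T_{n,h}$ is integrable.

## 3 Central limit theorem

We compare $T_{n,h_n}$ with an average of centered i.i.d. variables. Set

$$Z_j=2\big(Y_jg_1(X_j)-\theta\big),\qquad R_n=T_{n,h_n}-\frac1n\sum_{j=1}^nZ_j,$$

and consider the leave-one-out estimator of $g_1$ given by

$$\widehat g^{(j)}(x)=\frac1{n-1}\sum_{i\ne j}Y_i\,s(x,X_i).\tag{4}$$

Since $s$ is symmetric, the terms of (2) that contain $\xi_j$ add up to $\frac2nY_j\widehat g^{(j)}(X_j)$. Therefore, for each $j$,

$$R_n=\frac2nY_j\big(\widehat g^{(j)}(X_j)-g_1(X_j)\big)+\text{a function of }(\xi_i)_{i\ne j}.\tag{5}$$

When the terms are square integrable, the Efron–Stein inequality (Lemma A.1) turns this identity into

$$\operatorname{Var}(R_n)\le\frac4n\,\mathbb E\Big[Y_1^2\big(\widehat g^{(1)}(X_1)-g_1(X_1)\big)^2\Big].\tag{6}$$

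So $R_n-\mathbb E[R_n]$ is negligible at the scale $n^{-1/2}$ as soon as $\widehat g^{(1)}$ is consistent in this weighted mean square, at any rate. To state the result, define

$$\rho_n=\frac{h_n^{1/2}/n}{h_n^{2\alpha}+n^{-2}h_n^{-d}}.$$

**Theorem 3.1.** *Let (A1)–(A4) hold.*

**I.1.** *If $g_1\in\mathbb L^1(\mathcal D)$ and $g_1f\in\mathcal C^\alpha(\mathcal D)$, then*

$$\big|\mathbb E[T_{n,h_n}]-\theta\big|\le Ch_n^\alpha.\tag{7}$$

**I.2.** *If moreover $g_1\in\mathcal C^\alpha(\mathcal D)$ and both $g_2/f$ and $g_2f$ belong to $\mathbb L^2(\mathcal D)$, then*

$$\mathbb E\Big[\Big(T_{n,h_n}-\mathbb E[T_{n,h_n}]-\frac1n\sum_{j=1}^nZ_j\Big)^2\Big]=\operatorname{Var}(R_n)\le\frac Cn\Big(h_n^{2\alpha}+h_n^{1/2}+\frac1{nh_n^d}\Big).\tag{8}$$

*When $(\rho_n)$ is bounded, which is always the case if $\alpha\le(d+1)/2$, it follows that*

$$\operatorname{Var}(R_n)\le Ch_n^{2\alpha}+\frac C{n^2h_n^d}.\tag{9}$$

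**II.** *Under the assumptions of I.1 and I.2, with no condition on $(\rho_n)$, if $nh_n^d\to\infty$ and $nh_n^{2\alpha}\to0$, then*

$$\sqrt n\,(T_{n,h_n}-\theta)\longrightarrow\mathcal N(0,4\tau^2)\ \text{ in distribution},\qquad\tau^2=\operatorname{Var}(Yg_1(X)).\tag{10}$$

Appendix A.1 contains the proof.

**Remark 3.2.**

1. Statements (7) and (10) carry the same numbers in [3]. Inequality (9) is [3, (8)], where it is asserted with no condition on $(\rho_n)$. Section 4 shows that this condition is necessary.
2. The theorem in [3] also assumes two families of integral conditions on the derivatives of $g_1f$, and $\mathbb E[Y^4]<\infty$. We use none of these. Its conditions $g_2/f\in\mathbb L^1(\mathcal D)$ and $\alpha>d/2$ follow from the hypotheses of I.2 and II respectively.
3. Under II, (7) and (8) give $T_{n,h_n}-\theta=\frac1n\sum_jZ_j+o_{\mathbb P}(n^{-1/2})$. If also $\mathbb E[Y^4]<\infty$ and $\operatorname{Var}(Y)>0$, the delta method yields the asymptotic normality of the plug-in estimator of $S^X$, as in [3, Corollary 3.3].

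Because (6) asks only for consistency, one more hypothesis can be dropped.

**Proposition 3.3.** *The convergence (10) remains true if the assumption $g_1\in\mathcal C^\alpha(\mathcal D)$ is removed and the other assumptions of II are kept.*

## 4 Sharpness of the remainder bound

For small $h$, the mirror transformation ensures that $\int_{\mathcal D}k(x,t)\,dt=1$ for every $x$. It does not ensure that $\int_{\mathcal D}k(t,x)\,dt=1$: this integral tends to $0$ as $x$ approaches the boundary. The treatment of the term $T_2$ in [3, Appendix A.1], which leads to [3, (31)], handles the second kind of integral as if it were the first. Both the remainder bound and the proof of the central limit theorem in [3] rely on that step.

To see its effect, let $X$ be uniform on $\mathcal D=[0,1]^d$ and let $W$ be independent of $X$ and uniform on $[-\sqrt3,\sqrt3]$. For a square integrable function $w:[0,1]\to[1,\infty)$, set

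$$Y=1+\sqrt{w(V_1)}\;W.\tag{11}$$

Then $f=g_1=1$, $g_2(x)=1+w(x_1)$ and $\mathbb E[Y^4]<\infty$, and $(X,Y)$ has a density. All the regularity and integrability hypotheses of [3, Theorem 3.1] hold, for every $\alpha$.

**Proposition 4.1.** *Let $K$ and $(h_n)$ satisfy (A3) and (A4). There is $\delta>0$, independent of $w$, such that in model (11), for all large $n$,*

$$\operatorname{Var}(R_n)\ge\frac1{4n}\int_0^{\delta h_n}w(v)\,dv.\tag{12}$$

*If $(\rho_n)$ is unbounded, $w$ can be chosen so that (9) holds for no constant $C$.*

The proof is in Appendix A.2. Thus, on the unit cube, (9) holds for all models satisfying the hypotheses if and only if $(\rho_n)$ is bounded.

**Examples 4.2.**

1. Let $\alpha>(d+1)/2$ and $h_n=n^{-2/(2\alpha+d)}$. These bandwidths satisfy the conditions of II, and $\rho_n=\frac12h_n^{(d+1)/2-\alpha}\to\infty$. So the threshold $(d+1)/2$ cannot be improved.
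2. The bound (9) can fail for a smooth bounded model. Take $d=1$, $\alpha=2$, $w=1$, $K(u)=(9-36u+30u^2)\mathbf 1_{[0,1]}(u)$ and $h_n=n^{-2/5}$. Then (12) gives $\operatorname{Var}(R_n)\ge\frac\delta4n^{-7/5}$, whereas (9) would give $O(n^{-8/5})$.

**Remark 4.3.** Changing the estimator restores (9) for all bandwidths. Cut $\mathcal D$ into boxes with sides in $[h/2,h]$. Let $k$ be the kernel of the orthogonal projection of $\mathbb L^2(\mathcal D)$ onto the piecewise polynomials of degree at most $\ell$, in the spirit of [13, 15]. By scaling, $k$ satisfies (13) below with $L=1$. It is also symmetric and reproduces polynomials of degree at most $\ell$. Subtracting from $\phi$ its Taylor polynomial at $x$ then gives (14) with $N=\emptyset$. The proof of Theorem 3.1 uses only (13), (14) and the size of $N$. For this estimator, the theorem therefore holds without the term $h_n^{1/2}$ in (8) and without the condition on $(\rho_n)$.

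## A Proof of the results

We write $h=h_n$ and assume that $2Lh\le\min_i(C_i-B_i)$. This excludes finitely many $n$. They only affect the constants, because the finiteness of the left-hand sides of (7) and (8) uses only (13), which holds for every $h$.

### A.1 Proof of Theorem 3.1

**Lemma A.1 (Efron–Stein).** *Let $F,F_1,\dots,F_n$ be square integrable functions of independent variables $\xi_1,\dots,\xi_n$, where $F_j$ does not depend on $\xi_j$. Then $\operatorname{Var}(F)\le\sum_j\mathbb E[(F-F_j)^2]$.*

*Proof.* The operators $D_j=\mathbb E[\,\cdot\,|\xi_1,\dots,\xi_j]-\mathbb E[\,\cdot\,|\xi_1,\dots,\xi_{j-1}]$ are orthogonal projections with mutually orthogonal ranges, and $F-\mathbb E[F]=\sum_jD_jF$. By independence, $D_jF_j=0$. Hence $\operatorname{Var}(F)=\sum_j\mathbb E[(D_j(F-F_j))^2]\le\sum_j\mathbb E[(F-F_j)^2]$. ∎

By (A3),

$$|k(x,t)|\le Ch^{-d}\,\mathbf 1_{\{\|t-x\|_\infty\le Lh\}}.\tag{13}$$

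Define

$$P\phi(x)=\int_{\mathcal D}k(x,t)\phi(t)\,dt,\qquad P^*\phi(x)=\int_{\mathcal D}k(t,x)\phi(t)\,dt.$$

Let $N$ be the set of $x\in\mathcal D$ having some coordinate $x_i$ at distance at most $Lh$ from $B_i$, $(B_i+C_i)/2$ or $C_i$. Its Lebesgue measure satisfies $|N|\le Ch$.

**Lemma A.2.** *If $\phi\in\mathcal C^\alpha(\mathcal D)$, then on $\mathcal D$,*

$$|P\phi-\phi|\le Ch^\alpha,\qquad|P^*\phi-\phi|\le Ch^\alpha+C\mathbf 1_N.\tag{14}$$

*Proof.* Fix $x\in\mathcal D$, and let $A=\pm A_x$ be such that $x+hA[0,L]^d\subset\mathcal D$. By the Taylor–Lagrange formula and (3), or by (3) alone if $\ell=0$, there is a polynomial $q$ of degree at most $\ell$ with $q(0)=\phi(x)$ and $|\phi(x+hAu)-q(u)|\le Ch^\alpha$ on $[0,L]^d$. By (A3), $\int Kq=q(0)$. Hence

$$\Big|\int_{[0,L]^d}K(u)\phi(x+hAu)\,du-\phi(x)\Big|\le Ch^\alpha.\tag{15}$$

The choice $A=A_x$ is always allowed by (D1), and the integral in (15) is then $P\phi(x)$.

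If $x\notin N$, the cube $\{t:\|t-x\|_\infty\le Lh\}$ lies in $\mathcal D$, and $A_t=A_x$ on it. The choice $A=-A_x$ is then allowed, and the integral in (15) is $P^*\phi(x)$. If $x\in N$, (13) gives $|P^*\phi(x)|\le C\sup|\phi|$. ∎

**Proof of (7).** Conditioning on the inputs and using the symmetry between $X_1$ and $X_2$,

$$\mathbb E[T_{n,h}]-\theta=\mathbb E\Big[\frac{g_1(X_1)}{f(X_1)}k(X_1,X_2)g_1(X_2)\Big]-\theta=\int_{\{f>0\}}g_1\,\big(P(g_1f)-g_1f\big).$$

Fubini's theorem applies because $g_1$ is integrable while $k$ and $g_1f$ are bounded. By (14), the last integral is at most $C\|g_1\|_1h^\alpha$ in absolute value. ∎

**Proof of (8).** Put $a=g_2/f$ and $b=g_2f$. Both lie in $\mathbb L^2(\mathcal D)\subset\mathbb L^1(\mathcal D)$. Convexity of the square and symmetry, followed by (13) and $2ab\le a^2+b^2$, give

$$\begin{aligned}M:=\mathbb E\big[Y_1^2Y_2^2s(X_1,X_2)^2\big]&\le\iint_{\mathcal D^2}k(x,t)^2a(x)b(t)\,dx\,dt\\&\le\frac C{h^{2d}}\iint_{\mathcal D^2}\mathbf 1_{\{\|t-x\|_\infty\le Lh\}}\big(a(x)^2+b(t)^2\big)\,dx\,dt\le\frac C{h^d}.\end{aligned}$$

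In particular, each term of (2) is square integrable. So is $Z_j$, since $g_1$ is bounded. Lemma A.1 therefore applies to (5) and yields (6).

Let $e(x)=\mathbb E[\widehat g^{(1)}(x)]-g_1(x)$. The estimator $\widehat g^{(1)}$ is independent of $\xi_1$ and is an average of $n-1$ i.i.d. terms. Hence (6) gives

$$\frac n4\operatorname{Var}(R_n)\le\int_{\mathcal D}b(x)\Big(\operatorname{Var}\big(\widehat g^{(1)}(x)\big)+e(x)^2\Big)dx\le\frac M{n-1}+\int_{\mathcal D}b\,e^2.\tag{16}$$

By (1) and (4),

$$2e=\frac{P(g_1f)-g_1f}f+\big(P^*g_1-g_1\big).\tag{17}$$

Since $b/f^2=a$, Lemma A.2 and the Cauchy–Schwarz inequality give

$$\int_{\mathcal D}b\,e^2\le Ch^{2\alpha}\int_{\mathcal D}(a+b)+C\int_Nb\le Ch^{2\alpha}+C\|b\|_2|N|^{1/2}\le C\big(h^{2\alpha}+h^{1/2}\big).$$

Inserting this bound and $M\le Ch^{-d}$ into (16) proves (8). ∎

**Proof of (9).** By definition, $h^{1/2}/n=\rho_n(h^{2\alpha}+n^{-2}h^{-d})$. So (8) implies (9) when $(\rho_n)$ is bounded. Moreover $h^{2\alpha}+n^{-2}h^{-d}\ge2h^{\alpha-d/2}/n$, whence $\rho_n\le\frac12h^{(d+1)/2-\alpha}$. This is bounded if $\alpha\le(d+1)/2$. ∎

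**Proof of (10).** Write

$$\sqrt n\,(T_{n,h}-\theta)=\frac1{\sqrt n}\sum_{j=1}^nZ_j+\sqrt n\,\big(\mathbb E[T_{n,h}]-\theta\big)+\sqrt n\,\big(R_n-\mathbb E[R_n]\big).$$

The second term tends to $0$ by (7), and the third tends to $0$ in mean square by (8). The $Z_j$ are i.i.d. and centered, with variance $4\tau^2<\infty$. The classical central limit theorem and Slutsky's lemma finish the proof. ∎

### A.2 Proof of the complementary results

**Proof of Proposition 3.3.** The assumption $g_1\in\mathcal C^\alpha(\mathcal D)$ served only to show that $\mathbb E[Y^2g_1(X)^2]<\infty$ and that $\int b\,(P^*g_1-g_1)^2\to0$. These two quantities are at most $\|b\|_2\|g_1\|_4^2$ and $\|b\|_2\|P^*g_1-g_1\|_4^2$ respectively.

Since $g_1^4\le g_2^2=ab$, we have $g_1\in\mathbb L^4(\mathcal D)$, which settles the first point. For the second, (13) and Jensen's inequality give $\|P^*\phi\|_4\le C\|\phi\|_4$, uniformly in $h$ and $\phi$. By (14), $\|P^*\phi-\phi\|_4\to0$ for every polynomial $\phi$. Polynomials are dense in $\mathbb L^4(\mathcal D)$, so $\|P^*g_1-g_1\|_4\to0$. ∎

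**Proof of Proposition 4.1.** We use Hájek's projection argument [18, Section 11.3]. The variables $\mathbb E[R_n|\xi_j]-\mathbb E[R_n]$ are the projections of $R_n-\mathbb E[R_n]$ onto mutually orthogonal subspaces. By (5), $\mathbb E[R_n|\xi_j]$ equals $\frac2nY_je(X_j)$ plus a constant. Bessel's inequality and conditioning on $X$ give

$$\operatorname{Var}(R_n)\ge\frac4n\operatorname{Var}\big(Ye(X)\big)\ge\frac4n\mathbb E\big[\operatorname{Var}(Y|X)\,e(X)^2\big]=\frac1n\int_{\mathcal D}w(x_1)\big(P^*1(x)-1\big)^2dx.$$

The last equality uses (17), $f=g_1=1$ and $P1=1$.

Let $\delta=\big(2(2L)^{d-1}\sup|K|\big)^{-1}$, and take $n$ so large that $(\delta+L)h\le1/2$. Let $x,t\in\mathcal D$ satisfy $x_1\le\delta h$ and $k(t,x)\ne0$. Then $\|t-x\|_\infty\le Lh$, so $t_1\le1/2$ and the first entry of $A_t$ is $1$. As $K$ vanishes outside $[0,L]^d$, this forces $0\le t_1\le x_1\le\delta h$.

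For fixed $x$, such points $t$ fill a volume of at most $\delta h(2Lh)^{d-1}$. Hence $|P^*1(x)|\le1/2$ whenever $x_1\le\delta h$, and (12) follows.

Now suppose that $(\rho_n)$ is unbounded. Choose $n_1<n_2<\cdots$ with $\rho_{n_r}\ge4^r$ and $\varepsilon_r:=\delta h_{n_r}\le1$, and set

$$w=1+\sum_{r\ge1}2^{-r}\varepsilon_r^{-1/2}\,\mathbf 1_{(0,\varepsilon_r]}.$$

This function is finite everywhere because $\varepsilon_r\to0$. It satisfies $\|w\|_2\le2$ and $\int_0^{\varepsilon_r}w\ge2^{-r}\varepsilon_r^{1/2}$. For $n=n_r$ with $r$ large, (12) gives

$$\frac{\operatorname{Var}(R_n)}{h_n^{2\alpha}+n^{-2}h_n^{-d}}\ge\frac{\sqrt\delta}4\,2^{-r}\rho_{n_r}\ge\frac{\sqrt\delta}4\,2^r.$$

The right-hand side is unbounded, so (9) fails. ∎
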